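\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quartic variation of the semilinear stochastic heat equation conditioned on extreme data: sharp thresholds for monotone events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic heat equation on the line with additive space-time white noise, Lipschitz drift and zero initial value, observed at one site at the times $i/N$, $1\le i\le N$. We determine how rare a monotone event of the data can be before conditioning on it destroys the Central Limit Theorem for the quartic variation and for the associated viscosity estimator. For a set of observations whose smallest index is $q$, the theorem holds uniformly over the monotone events of probability at least $e^{-r}$ if and only if $r=o(N^{1/4}\sqrt q)$. The size of the set plays no role. Given that the largest observation exceeds a level $\ell\geq 0$, the theorem holds if and only if $\ell=o(N^{3/8})$. We then show that an estimator based on absolute second differences withstands the monotone events of the whole sample as long as $r=o(N^{3/2})$. Already for the linear equation, no estimator goes further uniformly in the viscosity.
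\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60F05, 60G15, 62M09.

\section{Introduction}

Stein's method, combined with Malliavin calculus, measures how far a Wiener functional is from being Gaussian \cite{NP}. The version developed in \cite{Pi} and \cite{Tu} also measures how far it is from being independent of a given random vector. See \cite{BTZ} for recent bounds that need no Gaussian limit, and \cite{DN} for a comparison of several notions of asymptotic independence.

C\^impean, Nachit and Tudor \cite{CNT} applied this method to the solution $u$ of the semilinear stochastic heat equation \eqref{spde}, observed at a site $x$ at the times $t_i=i/N$. The quartic variation of these observations gives an estimator $\widehat\theta_N$ of the viscosity $\theta$. Estimators of this kind and their limit theory are studied in \cite{PT}, \cite{Sw}, \cite{CH}, \cite{BT}, \cite{Ch} and \cite{COT}, among others. The question raised in \cite{CNT} is whether the renormalized quartic variation $U_N(u)$ is asymptotically independent of a part
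\[
\mathbf Y_N(u)=(u(t_i,x),\ i\in J_N),\qquad J_N\subset\{1,\dots,N\},\quad \mathrm{card}(J_N)=m(N),
\]
of the data. The theorems stated there give a positive answer in the Wasserstein sense if $m(N)=o(N)$ in the linear case, and if $m(N)=o(N^\gamma)$ for some $\gamma<1$ in the semilinear case. In the Kolmogorov sense, where the data are tested against orthants, they cover the linear case with $m(N)=o(\sqrt N)$. The authors interpret these results as saying that the limit law of the estimator is insensitive to extreme values in the data.

Our purpose is to find out how extreme the data may be. The bounds in \cite{CNT}, like those in \cite{Tu} and \cite{BTZ}, control the difference between a joint law and a product law. They say nothing about the law of the estimator given an event $A$ once $\PP(A)$ is below the error term, which here is a negative power of $N$. For $A=\{\max_iu(t_i,x)\ge\ell\}$ this happens when $\ell$ is of order $\sqrt{\log N}$. We are not aware of earlier results for this estimator under rarer conditioning.

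Let $\M(J,r)$ be the class of events of probability at least $e^{-r}$, $r\geq1$, which are increasing, or decreasing, in $(u(t_i,x),i\in J)$. Orthants, exceedances of the maximum and exceedances of the empirical mean are all monotone. Let $q=\min J$, and let $Z$ be the Gaussian limit of $U_N(u)$. For every Lipschitz drift we prove in Theorem \ref{t:main} that
\begin{equation}\label{intro}
\sup_{A\in\M(J,r)}d_W\big(\PP_{U_N(u)\mid A},\PP_Z\big)\asymp\frac{r^2}{q\sqrt N}\qquad\text{if }\ \frac{r^2}{q}\ge C\log^4N,
\end{equation}
and that the supremum is $O(N^{-1/2}\log^4N)$ otherwise. The conditional Central Limit Theorem (CLT) holds uniformly over $\M(J_N,r_N)$ if and only if
\[
r_N=o\big(N^{1/4}\sqrt{\min J_N}\big).
\]
Thus only the first observation time in $J_N$ matters, and $m(N)$ does not. Given $\{\max_iu(t_i,x)\ge\ell_N\}$ with $\ell_N\ge0$, the estimator keeps its limit law if and only if $\ell_N=o(N^{3/8})$, and it is consistent if and only if $\ell_N=o(N^{1/2})$ (Theorem \ref{t:max}).

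The exponent $3/8$ has a simple origin. A high value $\ell$ at a time of order one creates a square-root cusp in the path. The increments at the tip have size $\ell N^{-1/2}$ and add $\ell^4N^{-2}$ to the quartic variation, whose fluctuations have size $N^{-1/2}$. The upper bound in \eqref{intro} says that no monotone event, however many observations it involves, does substantially more harm than a single cusp.

We then ask the same question for arbitrary estimators, with events depending on the whole sample. An estimator based on absolute second differences, of the type used in \cite{IL} and \cite{Co}, satisfies the conditional CLT for every Lipschitz drift when $r_N=o(N^{3/2})$ (Theorem \ref{t:robust}). This range cannot be enlarged. If $r_N\neq o(N^{3/2})$ then, already for the linear equation, no estimator satisfies a conditional CLT at rate $\sqrt N$ uniformly in $\theta$, with a limit depending continuously on $\theta$. For the linear equation, the minimax risk has order $N^{-1/2}$ if and only if $r_N=O(N^{3/2})$ (Theorem \ref{t:lower}). Estimation under an unknown truncation has been studied for independent samples \cite{KTZ}; here there is a single path.

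The main tool is a coupling. The noise conditioned on a monotone event is realized as a white noise plus a random shift, and monotonicity forces the shift to satisfy the same bounds as a superposition of heat kernels of controlled total mass. The coupling is built from F\"ollmer's drift \cite{Fo}, \cite{Le}. That this drift inherits convex constraints on the gradient of the log-density was exploited by Eldan \cite{E1}. Controlling second order correlations of increasing sets by first order ones goes back to Talagrand \cite{Ta}; see also \cite{E2}.

Section 2 collects facts on the solution and its quartic variation. Section 3 constructs the coupling, and Section 4 proves \eqref{intro}. Section 5 deals with the estimators. The classical results that we use are stated in the Appendix as (A1)--(A6).

\section{Preliminaries}

Throughout, $x\in\R$ is fixed and $\theta$ lies in a compact interval $I\subset(0,\infty)$ with nonempty interior. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, $p<\infty$, and $|\cdot|_p$ for the $\ell^p$ norm of a vector. Unless stated otherwise, the positive constants $c,C$ depend only on $I$, on the drift, and on the exponent $p$ when there is one. The integer $N$ is always larger than a constant of this kind.

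\subsection{The solution and its response to a shift of the noise}

We consider
\begin{equation}\label{spde}
\frac{\partial u}{\partial t}=\frac\theta2\Delta u+b(u)+\dot W,\qquad u(0,\cdot)=0,
\end{equation}
on $\mathbb S=[0,1]\times\R$, where $b$ is Lipschitz with constant $L$. The white noise $W$ is an isonormal process over $\HH=L^2(\mathbb S)$. Let $G(t,y)=(2\pi t)^{-1/2}e^{-y^2/2t}$. For $z=(t,y)\in\mathbb S$ put
\[
G_z(s,y')=G(\theta(t-s),y-y')1_{\{s<t\}},\qquad \G v(z)=\int_{\mathbb S}G_zv,\qquad u_0(z)=W(G_z).
\]
The field $u_0$ solves the linear equation. It has a version in the space $E$ of continuous functions on $\mathbb S$ with at most linear growth in $y$. For $\phi\in E$, Picard iteration gives a unique $\Psi(\phi)\in E$ such that $\Psi(\phi)=\phi+\G[b(\Psi(\phi))]$. The mild solution of \eqref{spde} is $u=\Psi(u_0)$, and $\sup_z\|u(z)\|_p\le C$ (see \cite{DS}). It follows that $\|u(t,y)\|_2\le Ct^{1/4}$.

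The covariance of $u_0$ at $z=(t,y)$ and $z'=(t',y')$ is
\[
K(z,z')=\G G_z(z')=\frac12\int_{|t-t'|}^{t+t'}G(\theta s,y-y')\,ds.
\]
Let $d(z,z')=|t-t'|^{1/2}+|y-y'|$. Since $G(s,y)\le Cs^{-1/2}$, $|\partial_sG(s,y)|\le Cs^{-3/2}$ and $\int_0^\infty|\partial_yG(s,y)|ds\le1$, we have
\begin{gather}
0\le K(z,z')\le C\sqrt{t\wedge t'},\qquad |K(z_1,z')-K(z_2,z')|\le Cd(z_1,z_2),\label{K1}\\
|\partial_t^mK(z,z')|\le C|t-t'|^{1/2-m},\qquad m=1,2.\label{K2}
\end{gather}
If $t'\le1/8$ and $t\ge1/4$, then $K(z,z')=\frac12\int_{-t'}^{t'}G(\theta(t+s),y-y')ds$, so that
\begin{equation}\label{K3}
|\partial_yK(z,z')|+|\partial_tK(z,z')|+|\partial_t^2K(z,z')|\le Ct'.
\end{equation}

Shifting $W$ by $v\in\HH$ adds $\G v$ to $u_0$. To describe the effect on $u$, let $\beta:\mathbb S\to[-L,L]$ be measurable, and denote by $\G_\beta v$ the solution in $E$ of $w=\G v+\G[\beta w]$. It is linear in $v$.

\begin{lemma}\label{l:shift}
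For $\phi\in E$ and $v\in\HH$ there is such a $\beta$ with $\Psi(\phi+\G v)-\Psi(\phi)=\G_\beta v$. Moreover, for all $\beta$ and $v$,
\begin{gather}
|\G_\beta v-\G v|(t,y)\le C\int_0^t\sup_{y'}|\G v(s,y')|\,ds,\qquad |\G_\beta v(t,y)|\le C\sup_{[0,t]\times\R}|\G v|,\label{up}\\
\G_\beta v\ge e^{-L}\G v\quad\text{if }v\ge0.\label{pos}
\end{gather}
\end{lemma}

\begin{proof}
Take for $\beta$ the difference quotient of $b$ between the two solutions, and $0$ where they agree. Gronwall's lemma gives \eqref{up}. The function $\tilde w=e^{Lt}\G_\beta v$ solves $\tilde w=\G[e^{Lt}v]+\G[(\beta+L)\tilde w]$. If $v\ge0$, every term of its Picard series is nonnegative, so $\tilde w\ge\G v$.
\end{proof}

We shall raise the observations by means of the shifts
\[
h_\tau(s,y)=\tau^{1/4}s^{-1}1_{\{s\ge\tau/2,\ |y-x|\le\sqrt s\}}\quad(0<\tau\le1),\qquad h_*(s,y)=s^{-1/2}1_{\{|y-x|\le\sqrt s\}}.
\]
Their norms in $\HH$ are at most $3$. For $s\in[t/2,t]$, the kernel $G(\theta(t-s),\cdot)$ gives mass at least $c$ to $[-\sqrt s,\sqrt s]$. Hence \eqref{pos} yields, for every $\beta$,
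\begin{equation}\label{lift}
\G_\beta h_\tau(t,x)\ge c\tau^{1/4}\quad(\tau\le t\le1),\qquad \G_\beta h_*(t,x)\ge c\sqrt t\quad(0\le t\le1).
\end{equation}

\begin{lemma}\label{l:tail}
There is a constant $\lambda_0$ such that, for $0<t\le1$ and $\lambda\ge\lambda_0$,
\[
e^{-C\lambda^2}\le\PP\big(u(t,x)\ge\lambda t^{1/4}\big)\le e^{-c\lambda^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{up} and \eqref{K1}, a shift $v$ changes $u(t,x)$ by at most $Ct^{1/4}\|v\|_\HH$. As $\|u(t,x)\|_2\le Ct^{1/4}$, the upper bound follows from the concentration inequality in (A3). Next, $u(t,x)\ge-Ct^{1/4}$ with probability at least $1/2$. By \eqref{lift}, after the shift $C'\lambda h_t$ with $C'$ large, the event in the statement has probability at least $1/2$. The Cameron--Martin inequality in (A3) gives the lower bound.
\end{proof}

\subsection{The quartic variation, the estimator and the monotone events}

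For $1\le i\le N$ let $\Delta_iu=u(t_i,x)-u(t_{i-1},x)$, where $t_i=i/N$. As in \cite{CNT}, set
\[
V_N(u)=\sum_{i=1}^N(\Delta_iu)^4,\qquad U_N(u)=\sqrt N\Big(V_N(u)-\frac6{\pi\theta}\Big),\qquad\widehat\theta_N=\frac6{\pi V_N(u)}.
\]
With $c_\theta=(2/\pi\theta)^{1/4}$, the normalized increments of $u_0$ are
\[
\xi_i=c_\theta^{-1}N^{1/4}\Delta_iu_0=W(e_i),\qquad e_i=c_\theta^{-1}N^{1/4}\big(G_{(t_i,x)}-G_{(t_{i-1},x)}\big).
\]
Thus $U_N(u_0)=c_\theta^4N^{-1/2}\sum_i(\xi_i^4-3)$. From $K((t,x),(s,x))=\frac12c_\theta^2(\sqrt{t+s}-\sqrt{|t-s|})$ we get
\begin{equation}\label{R}
R_{ij}:=\E[\xi_i\xi_j]=\rho(i-j)+\rho(i+j-1),\qquad\rho(k)=\tfrac12\big(\sqrt{|k+1|}+\sqrt{|k-1|}-2\sqrt{|k|}\big).
\end{equation}
Here $\rho(0)=1$, $-\rho(k)\asymp k^{-3/2}$ for $k\ge1$, and $\sum_{k\ge1}\rho(k)=-1/2$. Consequently
\begin{equation}\label{rows}
R_{ii}\le1,\qquad\|R\|_{op}\le\max_i\sum_j|R_{ij}|\le2.
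\end{equation}
Since $|\E[\xi_i^3\xi_j^3]|=|9R_{ii}R_{jj}R_{ij}+6R_{ij}^3|\le15|R_{ij}|$, hypercontractivity (A2) gives
\begin{equation}\label{cubes}
\Big\|\sum_iw_i\xi_i^3\Big\|_p\le6p^{3/2}|w|_2,\qquad w\in\R^N,\ p\ge2.
\end{equation}

We denote by $d_W$, $d_K$ and $d_{TV}$ the Wasserstein, Kolmogorov and total variation distances.

\begin{prop}\label{p:clt}
Let $Z\sim N(0,\sigma_\theta^2)$, where $\sigma_\theta^2=c_\theta^8\sum_{k\in\mathbb Z}(72\rho(k)^2+24\rho(k)^4)$. Then
\[
d_W(\PP_{U_N(u_0)},\PP_Z)\le CN^{-1/2}.
\]
\end{prop}

\begin{proof}
The centered variable $F=N^{-1/2}\sum_i(\xi_i^4-3R_{ii}^2)$ differs from $c_\theta^{-4}U_N(u_0)$ by a constant of size $O(N^{-1/2})$. Since $\sum_{i,j}|\rho(i+j-1)|\le C\sqrt N$,
\[
\E F^2=\frac1N\sum_{i,j}\big(72R_{ii}R_{jj}R_{ij}^2+24R_{ij}^4\big)=c_\theta^{-8}\sigma_\theta^2+O(N^{-1/2}).
\]
The variable $\Gamma_F$ of (A1) has mean $\E F^2$ and equals $\frac4N\sum_{i,j}R_{ij}\xi_i^3(\xi_j^3+3R_{jj}\xi_j)$. By \eqref{rows}, each of its partial derivatives in $\xi$ is $O(1/N)$ in $L^2(\PP)$. The Poincar\'e inequality (A2) gives $\mathrm{Var}(\Gamma_F)\le C/N$, and we conclude by (A1).
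\end{proof}

\begin{remark}\rm
This CLT is known; see e.g.\ \cite{CH}. The variance $384/(\pi\theta)^2$ stated in \cite{CNT} is only the term $k=0$ of the series. The other terms are present because the correlation of increments at lag $k$ tends to $\rho(k)\ne0$. No estimate of \cite{CNT} is used below.
\end{remark}

A Borel set $B\subset\R^J$ is increasing if $B+[0,\infty)^J\subset B$, and decreasing if $-B$ is increasing.

\begin{definition}
For a nonempty $J\subset\{1,\dots,N\}$ and $r\ge1$, let $\M(J,r)$ be the class of events $A=\{(u(t_i,x))_{i\in J}\in B\}$ with $B$ increasing or decreasing and $\PP(A)\ge e^{-r}$. A sequence $X_N$ converging in law to $X$ is \emph{asymptotically independent of $\mathbf Y_N(u)$ at depth $r_N$} if
\[
\lim_{N\to\infty}\ \sup_{A\in\M(J_N,r_N)}d_K\big(\PP_{X_N\mid A},\PP_X\big)=0,
\]
where $\PP_{X_N\mid A}$ is the law of $X_N$ given $A$.
\end{definition}

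\section{The solution conditioned on a monotone event}

In this section we fix $A\in\M(J,r)$ and write
\[
q=\min J,\qquad\kappa=r^{1/2}q^{-1/4},\qquad\mathcal I_N=\{i:\ N/2+1\le i\le N-1\}.
\]
We first study the Gaussian part of the conditioned solution, and then its drift part.

\subsection{The Gaussian part}

Let $\mathcal C(A)$ be the set of $v\in\HH$ such that, for every $s>0$, $1_A(W+sv)\ge1_A(W)$ almost surely.

\begin{prop}\label{p:coupling}
On some probability space there are a white noise $W$ and a random element $\Theta$ of $\HH$ such that $W^A=W+\Theta$ has the law of the noise conditioned on $A$ and, almost surely,
\[
\langle\Theta,v\rangle\ge0\qquad\text{for all }v\in\mathcal C(A).
\]
\end{prop}

\begin{proof}
Let $(v_k)$ be a dense sequence in $\mathcal C(A)$. By the Gram--Schmidt procedure, $\HH$ has an orthonormal basis in which each $v_k$ has finitely many nonzero coordinates. We identify $W$ with its sequence of coordinates in $\R^{\mathbb N}$.

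Let $g_n$ be the conditional expectation of $1_A/\PP(A)$ given the first $n$ coordinates. Put $f_n=\frac1n+(1-\frac1n)\mathsf T_{1/n}g_n$, where $\mathsf T$ is the Ornstein--Uhlenbeck semigroup. Then $f_n$ is a smooth density with bounded derivatives, $1/n\le f_n\le e^r$, and $f_n\to1_A/\PP(A)$ in $L^1$. By Mehler's formula, $f_n$ is nondecreasing in each direction $v_k$ that belongs to $\R^n$.

By (A4), there are a standard Gaussian vector $W_n$ and a random vector $\Theta_n$ in $\R^n$ such that $W_n+\Theta_n$ has density $f_n$ with respect to the Gaussian measure and $\E|\Theta_n|_2^2\le2r$. The heat semigroup preserves monotonicity in a given direction, so the formula in (A4) shows that $\langle\Theta_n,v_k\rangle\ge0$ whenever $v_k\in\R^n$.

Complete $W_n$ by independent standard Gaussian coordinates and $\Theta_n$ by zeros. The pairs $(W_n,\Theta_n)$ are tight in $\R^{\mathbb N}\times\R^{\mathbb N}$. Let $(W,\Theta)$ be a limit point in law. Then $W$ and $W+\Theta$ have the required laws, and $\E\|\Theta\|_\HH^2\le2r$ by lower semicontinuity. Each condition $\langle\Theta,v_k\rangle\ge0$ involves finitely many coordinates, so it passes to the limit. It extends to $\mathcal C(A)$ by density.
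\end{proof}

We work on this space from now on. The symbols $u_0,u,\xi_i$ still refer to the unconditioned noise $W$. The field
\[
u^A=\Psi(u_0+H)=u_0+H+X,\qquad H=\G\Theta,\quad X=\G[b(u^A)],
\]
has the law of $u$ given $A$. Its normalized increments are
\[
c_\theta^{-1}N^{1/4}\Delta_iu^A=\xi_i+\eta_i+\chi_i,\qquad\eta_i=\langle\Theta,e_i\rangle,\quad\chi_i=c_\theta^{-1}N^{1/4}\Delta_iX.
\]
Note that $\xi+\eta$ has the law of $\xi$ given $A$. The next result is where the monotonicity of $A$ enters.

\begin{prop}\label{p:dual}
There are random variables $F_1,F_2$ with $\|F_1\|_p\le C\kappa N^{1/4}$ and $\|F_2\|_p\le C\sqrt r$ such that, almost surely, for all $v\in\HH$,
\begin{equation}\label{dual}
|\langle\Theta,v\rangle|\le F_1\sup_{\mathbb S}|\G v|,\qquad|\langle\Theta,v\rangle|\le F_2\sup_{t>0,\,y}\frac{|\G v(t,y)|}{\sqrt t}.
\end{equation}
\end{prop}

\begin{proof}
Suppose that $A$ is increasing; otherwise change the signs of $h_\tau$ and $h_*$ below. Let $\tau=q/N$ and
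\[
v_\pm=C_0\tau^{-1/4}\big(\sup_{\mathbb S}|\G v|\big)h_\tau\pm v.
\]
If the constant $C_0$ is large, \eqref{up} and \eqref{lift} give $\G_\beta v_\pm(t,x)\ge0$ for all $t\ge\tau$ and all $\beta$. By Lemma \ref{l:shift}, a shift by $sv_\pm$ with $s>0$ decreases none of the observations indexed by $J$. So $v_\pm\in\mathcal C(A)$, and Proposition \ref{p:coupling} gives the first inequality with $F_1=C_0\tau^{-1/4}|\langle\Theta,h_\tau\rangle|$.

If $|\G v(t,y)|\le\Lambda\sqrt t$ on $\mathbb S$, the same argument shows that $C_0\Lambda h_*\pm v\in\mathcal C(A)$. This gives the second inequality with $F_2=C_0|\langle\Theta,h_*\rangle|$.

Finally, let $\|h\|_\HH\le3$. Then $\langle\Theta,h\rangle=W^A(h)-W(h)$ and $\PP(|W^A(h)|>3s)\le2e^{r-s^2/2}$. Hence $\|\langle\Theta,h\rangle\|_p\le C\sqrt r$. It remains to note that $\sqrt r\,\tau^{-1/4}=\kappa N^{1/4}$.
\end{proof}

\begin{lemma}\label{l:eta}
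We have $\||\eta|_2\|_p\le C\kappa\sqrt{\log N}$, $\||\eta|_3\|_p\le C\kappa$, and
\[
\E\Big|\sum_i\xi_i^3\eta_i\Big|\le C\kappa\log^2N,\qquad\E\sum_{i\in\mathcal I_N}|\eta_{i+1}-\eta_i|\le C\sqrt r\,N^{-1/4}.
\]
\end{lemma}

\begin{proof}
For $z=(t,y)$ put $a_i(z)=N^{1/4}\G e_i(z)=c_\theta^{-1}\sqrt N\,\Delta_iK(\cdot,z)$. By \eqref{K2},
\begin{equation}\label{ai}
|a_i(z)|\le C(1+|i-Nt|)^{-1/2},\qquad|a_{i+1}(z)-a_i(z)|\le C(1+|i-Nt|)^{-3/2}.
\end{equation}
In particular $|a(z)|_2\le C\sqrt{\log N}$ and $|a(z)|_3\le C$. By \eqref{dual}, almost surely,
\begin{equation}\label{dual2}
\Big|\sum_iw_i\eta_i\Big|\le N^{-1/4}F_1\sup_z\Big|\sum_iw_ia_i(z)\Big|\qquad\text{for all }w\in\R^N.
\end{equation}
The first two bounds follow by duality of the $\ell^p$ norms.

For the third, take $w_i=\xi_i^3$ in \eqref{dual2}. By \eqref{K1}, $|a_i(z)-a_i(z')|\le C\sqrt N\,d(z,z')$. Also $|a_i(z)|\le C\sqrt N/|y-x|$, because $G(s,y)\le C/|y|$. So there is a set of at most $CN^6$ points $z'$ such that every $a(z)$ is within $C/N$, in the sup norm, of one of the $a(z')$. Applying \eqref{cubes} at these points with $p=\log N$, we get
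\[
\Big\|\sup_z\Big|\sum_i\xi_i^3a_i(z)\Big|\Big\|_2\le C+C(\log N)^{3/2}\sqrt{\log N}.
\]
The third bound follows from the Cauchy--Schwarz inequality.

Lastly, $\sum_{i\in\mathcal I_N}|a_{i+1}(z)-a_i(z)|\le C\sqrt t$ for every $z$. This follows from \eqref{ai} if $t\ge1/8$, and from \eqref{K3} if $t<1/8$. Apply the second inequality in \eqref{dual} to $v=\sum_{i\in\mathcal I_N}\mathrm{sgn}(\eta_{i+1}-\eta_i)(e_{i+1}-e_i)$.
\end{proof}

\subsection{The drift part}

Given $A$, the drift $b(u^A)$ can be of order $\sqrt r$. A bound on the size of the increments of $X$ is then not enough, and we also need to know that they vary slowly.

\begin{lemma}\label{l:chi}
We have $\|\chi_i\|_p\le C\kappa N^{-1/2}$ for all $i$, and
\[
\E\Big|\sum_i\xi_i^3\chi_i\Big|\le C(1+\kappa\log N),\qquad\E\sum_{i\in\mathcal I_N}|\chi_{i+1}-\chi_i|\le C\big(1+\sqrt r\,N^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
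We treat together the two cases $(\tau_0,M)=(0,\kappa N^{1/4})$ and $(\tau_0,M)=(1/4,\sqrt r)$. In both, $M\ge1$. Put $\omega(\delta)=\delta^{1/4}+M\delta^{1/2}$ and $B=b(u^A)$.

\emph{Step 1: regularity of $B$.} Apply \eqref{dual} to $G_z$ and to $G_z-G_{z'}$, with $F_1$ in the first case and $F_2$ in the second. By \eqref{K1} and \eqref{K3},
\[
\big\|\sup_{\mathbb S}|H|\big\|_p\le CM,\qquad\|H(z)-H(z')\|_p\le CMd(z,z')\quad\text{for }z,z'\in[\tau_0,1]\times\R.
\]
By \eqref{up}, $|u^A-u|\le C\sup|H|$, so $\sup_z\|B(z)\|_p\le CM$. The standard bound $\|G_z-G_{z'}\|_{L^1(\mathbb S)}\le Cd(z,z')$ then gives $\|X(z)-X(z')\|_p\le CMd(z,z')$. Also $\|u_0(z)-u_0(z')\|_p\le Cd(z,z')^{1/2}$ by \eqref{K1}. Therefore
\begin{equation}\label{Breg}
\|B(z)-B(z')\|_p\le C\omega\big(d(z,z')^2\big),\qquad z,z'\in[\tau_0,1]\times\R.
\end{equation}

\emph{Step 2: a Schauder estimate.} Write $X(t,x)=\int_0^t\Xi(t-s,s)ds$, where
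\[
\Xi(\sigma,s)=\int_\R G(\theta\sigma,x-y)B(s,y)\,dy.
\]
The time derivatives of $G$ have integral zero in space. So \eqref{Breg} gives $\|\partial_\sigma^m\Xi(\sigma,s)\|_p\le C\sigma^{-m}\omega(\sigma)$ for $m=1,2$ and $s\ge\tau_0$. By Fubini's theorem, $t\mapsto\int_{\tau_0}^t\Xi(t-s,s)ds$ is a primitive of
\[
B(t,x)+\int_{\tau_0}^t\partial_\sigma\Xi(t-s,s)\,ds.
\]
This expression is bounded by $CM$ in $L^p(\PP)$. Its increment between $t$ and $t+\delta$ is bounded in $L^p(\PP)$ by
\[
C\omega(\delta)+C\int_0^\delta\frac{\omega(\sigma)}\sigma\,d\sigma+C\int_0^\infty(\sigma\wedge\delta)\frac{\omega(\sigma)}{\sigma^2}\,d\sigma\le C\omega(\delta).
\]
When $\tau_0=1/4$, the remaining part $\int_0^{\tau_0}\Xi(t-s,s)ds$ has its first two derivatives bounded by $CM$ in $L^p(\PP)$ for $t\ge1/2$. Integrating over the intervals of the partition, we obtain, for $t_{i-1},t_{j-1}\ge2\tau_0$,
\[
\|\chi_i\|_p\le CMN^{-3/4},\qquad\|\chi_i-\chi_j\|_p\le CN^{-3/4}\omega(|i-j|/N).
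\]
The second case gives the last assertion of the lemma. The first case gives the first assertion, as well as
\begin{equation}\label{chidiff}
\|\chi_i-\chi_j\|_2\le CN^{-1}\big(|i-j|^{1/4}+\kappa|i-j|^{1/2}\big),\qquad 1\le i,j\le N.
\end{equation}

\emph{Step 3: dyadic summation.} Cut $\{1,\dots,N\}$ into consecutive blocks of length $2^l$, the last one possibly shorter. Let $\pi_l(i)$ be the first element of the block containing $i$. Then
\[
\chi_i=\chi_1+\sum_{l\ge0:\ 2^l<N}\big(\chi_{\pi_l(i)}-\chi_{\pi_{l+1}(i)}\big).
\]
The term of index $l$ is constant on each block of level $l$, and there are at most $2N2^{-l}$ such blocks. By \eqref{cubes}, the sum of $\xi_i^3$ over a block has $L^2$ norm at most $C2^{l/2}$. By \eqref{chidiff} and the Cauchy--Schwarz inequality, level $l$ contributes at most $C(2^{-l/4}+\kappa)$ to $\E|\sum_i\xi_i^3\chi_i|$. The term $\chi_1$ contributes at most $C\kappa$. Summing over $l$ finishes the proof.
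\end{proof}

\section{The threshold for the quartic variation}

We keep the notation of Section 3 and put $\zeta=\eta+\chi$. When $\kappa$ is large, the main effect of the conditioning is to add $|\zeta|_4^4$ to $\sum_i\xi_i^4$.

\begin{prop}\label{p:exp}
For $A\in\M(J,r)$ we have
\begin{equation}\label{exp}
U_N(u^A)=U_N(u_0)+\frac{c_\theta^4}{\sqrt N}\big(|\zeta|_4^4+P_N\big),\qquad\E|\zeta|_4^4\le C\kappa^4,\quad\E|P_N|\le C(\kappa+\log N)^3\log N.
\end{equation}
Suppose moreover that $\kappa\ge\log N$, fix $c_1>0$, and let $\delta=\PP(\max_i\xi_i\le c_1\kappa\mid A)$. Then, with constants that also depend on $c_1$, the inequalities
\begin{equation}\label{push}
|\zeta|_4\ge\frac{c_1\kappa}2,\qquad U_N(u^A)\ge U_N(u_0)+\frac{c\kappa^4}{\sqrt N}
\end{equation}
hold with probability at least $1-\delta-C(\kappa^{-1}\log N+N^{-1/4})$.
\end{prop}

\begin{proof}
The identity holds with $P_N=\sum_i(4\xi_i^3\zeta_i+6\xi_i^2\zeta_i^2+4\xi_i\zeta_i^3)$. By Lemma \ref{l:chi}, $\||\chi|_2\|_p\le C\kappa$. Together with Lemma \ref{l:eta}, this gives $\||\zeta|_2\|_p\le C\kappa\sqrt{\log N}$ and $\||\zeta|_4\|_p\le\||\zeta|_3\|_p\le C\kappa$. Moreover $\||\xi|_\infty\|_p\le C\sqrt{\log N}$. We bound the first sum in $P_N$ by the two lemmas and the other two by H\"older's inequality:
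\[
\E|P_N|\le C\big(1+\kappa\log^2N+\kappa^2\log^2N+\kappa^3\sqrt{\log N}\big).
\]
This proves \eqref{exp}.

With probability $1-\delta$ we have $\max_i(\xi_i+\eta_i)>c_1\kappa$, and then $|\zeta|_4\ge c_1\kappa-|\xi|_\infty-|\chi|_4$. Now $\E|\xi|_\infty\le C\sqrt{\log N}$, $\E|\chi|_4\le C\kappa N^{-1/4}$ and $\E|P_N|\le C\kappa^3\log N$. Markov's inequality gives \eqref{push}.
\end{proof}

We can now prove the main result on the quartic variation.

\begin{theorem}\label{t:main}
Let $b$ be Lipschitz. There are constants $c,C,C_1>0$ such that the following holds for $N$ large, every nonempty $J\subset\{1,\dots,N\}$ with $q=\min J$, and every $r\ge1$.
\begin{enumerate}
\item[(i)] For every $A\in\M(J,r)$,
\[
d_W\big(\PP_{U_N(u)\mid A},\PP_Z\big)\le\frac C{\sqrt N}\Big(\frac{r^2}q+\log^4N\Big).
\]
\item[(ii)] If $r^2/q\ge(C_1\log N)^4$, there is an event $A=\{u(t_q,x)\ge\ell\}$ in $\M(J,r)$ such that
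\[
d_W\big(\PP_{U_N(u)\mid A},\PP_Z\big)\ge\E[U_N(u)\mid A]\ge\frac{c\,r^2}{q\sqrt N}.
\]
\end{enumerate}
Furthermore, $U_N(u)$ is asymptotically independent of $\mathbf Y_N(u)$ at depth $r_N$ if and only if
\begin{equation}\label{threshold}
r_N=o\big(N^{1/4}\sqrt{\min J_N}\big).
\end{equation}
\end{theorem}

\begin{proof}
Since $\kappa^4=r^2/q$, part (i) follows from \eqref{exp} and Proposition \ref{p:clt}.

For (ii), let $A=\{u(t_q,x)\ge\lambda t_q^{1/4}\}$ with $\lambda=c\sqrt r$. As $\sqrt r\ge\kappa\ge C_1\log N$, the level $\lambda$ is large. For $c$ small, Lemma \ref{l:tail} shows that $A\in\M(J,r)$. By Lemma \ref{l:spike} below, Proposition \ref{p:exp} applies with a fixed $c_1$ and $\delta\le2e^{-c\kappa^2}$. If $C_1$ is large, \eqref{push} holds with probability at least $1/2$. So $\E|\zeta|_4^4\ge\frac12(c_1\kappa/2)^4$, while $\E|P_N|\le C\kappa^4/C_1$ and $|\E U_N(u_0)|\le CN^{-1/2}$. Taking expectations in \eqref{exp} proves (ii).

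Condition \eqref{threshold} is sufficient by (i) and (A1). If it fails, then $\kappa^4/\sqrt N$ is bounded away from zero along a subsequence. For the event just constructed, \eqref{push} gives $U_N(u^A)\ge U_N(u_0)+c'$ with probability tending to one, for some $c'>0$. Along this subsequence,
\begin{equation}\label{fail}
\limsup\PP(U_N(u)\le0\mid A)\le\PP(Z\le-c')<\tfrac12.
\end{equation}
So \eqref{threshold} is necessary.
\end{proof}

It remains to show that a high value forces a large increment.

\begin{lemma}\label{l:spike}
Let $1\le j\le N$, $\lambda\ge2\lambda_0$ and $A=\{u(t_j,x)\ge\lambda t_j^{1/4}\}$. Then
\[
\PP\big(\xi_j\le c\lambda j^{-1/4}\mid A\big)\le2\exp\big(-c'\lambda^2j^{-1/2}\big)
\]
for some constants $c,c'>0$.
\end{lemma}

\begin{proof}
We have $N^{1/4}\G e_j(t_j,x)=\frac12c_\theta(\sqrt{2j}-\sqrt{2j-1}+1)\ge\frac12c_\theta$. By \eqref{up} and \eqref{ai},
\[
N^{1/4}|\G_\beta e_j-\G e_j|\le C\int_0^1(1+|j-Ns|)^{-1/2}ds\le CN^{-1/2}.
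\]
Hence $\G_\beta e_j(t_j,x)\ge cN^{-1/4}$ for all $\beta$. On the other hand, $|\G_\beta G_z(t_j,x)|\le C\sqrt{t_j}$ for all $z$, by \eqref{up} and \eqref{K1}. So $CN^{1/4}\sqrt{t_j}\,e_j\pm G_z\in\mathcal C(A)$ for $C$ large. Proposition \ref{p:coupling} gives $\sup|H|\le CN^{1/4}\sqrt{t_j}\,\eta_j$, and by \eqref{up},
\[
\lambda t_j^{1/4}\le u^A(t_j,x)\le u(t_j,x)+CN^{1/4}\sqrt{t_j}\,\eta_j.
\]
By Lemma \ref{l:tail}, $u(t_j,x)\le\lambda t_j^{1/4}/2$ outside an event of probability at most $e^{-c\lambda^2}$. In that case $\eta_j\ge c\lambda j^{-1/4}$. The lemma follows, because $\xi_j+\eta_j$ has the law of $\xi_j$ given $A$ and $\xi_j$ is a centered Gaussian variable of variance at most one.
\end{proof}

\begin{remark}\rm
\begin{itemize}
\item[i)] An orthant has probability less than $e^{-r_N}$ or belongs to $\M(J_N,r_N)$. Taking $r_N=\log N$, we obtain the $K$-asymptotic independence of $U_N(u)$ and $\mathbf Y_N(u)$, in the sense of \cite{CNT}, for every Lipschitz drift and every $J_N$.
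\item[ii)] The field $-u$ solves an equation of the same type. So the threshold \eqref{threshold} is unchanged if one conditions only on the orthants $\{\mathbf Y_N(u)\le\bar t\}$ considered in \cite{CNT}.
\item[iii)] Monotonicity cannot be dropped. The event $\{U_N(u)\le0\}$ is defined by a convex set of samples, and its probability tends to $1/2$.
\end{itemize}
\end{remark}

\section{Viscosity estimators: conditional CLT and its limits}

We begin with the estimator of \cite{CNT}. We then study an estimator that tolerates much rarer events, and finally show that its range is the largest possible.

\subsection{The estimator based on the quartic variation}

Let $\overline\theta_N=\sqrt N(\widehat\theta_N-\theta)$ and $Z_1=-\pi\theta^2Z/6$.

\begin{theorem}\label{t:max}
Let $b$ be Lipschitz.
\begin{enumerate}
\item[(i)] The sequence $\overline\theta_N$, whose limit in law is $Z_1$, is asymptotically independent of $\mathbf Y_N(u)$ at depth $r_N$ if and only if \eqref{threshold} holds.
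\item[(ii)] Let $\ell_N\ge0$ and $A_N=\{\max_{1\le i\le N}u(t_i,x)\ge\ell_N\}$. Given $A_N$, $\overline\theta_N$ converges in law to $Z_1$ if and only if $\ell_N=o(N^{3/8})$, and $\widehat\theta_N$ converges in probability to $\theta$ if and only if $\ell_N=o(N^{1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\[
\overline\theta_N=-\frac{\pi\theta^2}6\,\frac{U_N(u)}{1+\pi\theta U_N(u)/(6\sqrt N)},
\]
where the denominator is positive. So $\overline\theta_N$ tends in law to $Z_1$ along any sequence of conditionings under which $U_N(u)$ tends in law to $Z$. Also $\{\overline\theta_N\ge0\}=\{U_N(u)\le0\}$. Thus (i) follows from Theorem \ref{t:main} and \eqref{fail}. Note also that consistency is equivalent to $U_N(u)/\sqrt N\to0$ in probability.

For (ii) we may argue along subsequences. If $\ell_N\le N^{1/10}$, Lemma \ref{l:tail} gives $\PP(A_N)\ge\exp(-CN^{1/5})$, and (i) applies with $J_N=\{1,\dots,N\}$.

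Suppose that $\ell_N>N^{1/10}$. Then $\PP(u(1,x)\ge\ell_N)\ge e^{-r}$ with $r=C\ell_N^2$. For a small constant $\tau>0$, let $J=\{j\le N:t_j\ge\tau\}$ and $A'=\{\max_{j\in J}u(t_j,x)\ge\ell_N\}$. By Lemma \ref{l:tail},
\[
\PP(A_N\setminus A')\le N\exp(-c\ell_N^2/\sqrt\tau)\le Ne^{-2r}=o(\PP(A')).
\]
We may therefore condition on $A'$ instead of $A_N$. This event belongs to $\M(J,r)$, with $\kappa\asymp\ell_NN^{-1/4}$. Theorem \ref{t:main}(i) bounds the Wasserstein distance by $C\ell_N^4N^{-3/2}+o(1)$, which proves both sufficiency statements.

Now suppose that $\ell_NN^{-3/8}$ is bounded away from zero. For $c_1$ small, Lemma \ref{l:spike} gives
\[
\PP(\max_i\xi_i\le c_1\kappa\mid A')\le\sum_{j\in J}\PP\big(\xi_j\le c_1\kappa\mid u(t_j,x)\ge\ell_N\big)\le2Ne^{-c\kappa^2}\to0.
\]
By \eqref{push}, $U_N(u^{A'})\ge U_N(u_0)+c\ell_N^4N^{-3/2}$ with probability tending to one. This proves both necessity statements.
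\end{proof}

\subsection{An estimator based on second differences}

From now on the events may depend on the whole sample. We write $\M_\theta(r)$ for $\M(\{1,\dots,N\},r)$ when the viscosity is $\theta$. The second differences of a square-root cusp are summable, which suggests setting
\[
S_N(u)=\frac{N^{1/4}}{\mathrm{card}(\mathcal I_N)}\sum_{i\in\mathcal I_N}|\Delta_{i+1}u-\Delta_iu|,\qquad\widetilde\theta_N=\frac{2\mu^4}{\pi S_N(u)^4},\qquad\mu=\sqrt{\frac{2(4-\sqrt2)}\pi}.
\]

\begin{theorem}\label{t:robust}
Let $b$ be Lipschitz. There is a numerical constant $\tilde\sigma>0$ such that, if $r_N=o(N^{3/2})$,
\[
\sup_{\theta\in I}\ \sup_{A\in\M_\theta(r_N)}d_K\Big(\PP_{\sqrt N(\widetilde\theta_N-\theta)\mid A},\,N(0,\tilde\sigma^2\theta^2)\Big)\to0.
\]
Moreover, let $\widetilde\theta_N^I$ be the point of $I$ closest to $\widetilde\theta_N$. For all $r\ge1$, $\theta\in I$ and $A\in\M_\theta(r)$,
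\begin{equation}\label{risk}
\E\big[|\widetilde\theta_N^I-\theta|\mid A\big]\le C\big(N^{-1/2}+\sqrt r\,N^{-5/4}\big).
\end{equation}
\end{theorem}

\begin{proof}
We first treat $S_N(u_0)/c_\theta$, whose law does not depend on $\theta$, using the decomposition of \cite{LN}. The matrix
\[
-\rho(i+j-1)=\frac1{4\sqrt\pi}\int_0^\infty e^{-(i-1)s}e^{-(j-1)s}(1-e^{-s})^2s^{-3/2}ds
\]
is positive semidefinite. Let $\xi'$ be a centered Gaussian vector with this covariance, independent of $\xi$. By \eqref{R}, $\xi+\xi'$ is stationary with covariance $\rho$. Its consecutive differences have summable covariance and variance $2-2\rho(1)=4-\sqrt2$, hence absolute mean $\mu$. Also $\|\xi_i'\|_2\le CN^{-3/4}$ for $i\ge N/2$. By the Breuer--Major theorem (A5), $\sqrt N(S_N(u_0)/c_\theta-\mu)$ is bounded in $L^1(\PP)$ and converges in law to a nondegenerate centered Gaussian variable.

For $A\in\M_\theta(r)$, the last bounds of Lemmas \ref{l:eta} and \ref{l:chi} give
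\[
\E|S_N(u^A)-S_N(u_0)|\le C\big(N^{-1}+\sqrt r\,N^{-5/4}\big).
\]
This is $o(N^{-1/2})$ when $r=o(N^{3/2})$. Since $\widetilde\theta_N/\theta=(c_\theta\mu/S_N(u))^4$, the first assertion follows from the delta method, applied along an arbitrary sequence of parameters and events. The bound \eqref{risk} holds because $\widetilde\theta_N^I$ is a Lipschitz function of $S_N(u)$ which takes the value $\theta$ at $c_\theta\mu$.
\end{proof}

\subsection{A lower bound for all estimators: the linear case}

Assume now that $b\equiv0$, and let $P_\theta$ be the law of the sample $(u_0(t_i,x))_{1\le i\le N}$. We identify events with subsets of $\R^N$. An estimator is any Borel function $T_N$ of the sample. The minimax risk under an unknown monotone conditioning is
\[
\mathcal R_N(r)=\inf_{T_N}\ \sup_{\theta\in I}\ \sup_{A\in\M_\theta(r)}\int|T_N-\theta|\,dP_\theta(\cdot\mid A).
\]

\begin{theorem}\label{t:lower}
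Let $b\equiv0$.
\begin{enumerate}
\item[(i)] Suppose that $\limsup r_NN^{-3/2}>0$. Let $(\Phi_\theta)_{\theta\in I}$ be distribution functions such that $\theta\mapsto\Phi_\theta(t)$ is continuous for each $t$. Then no sequence of estimators satisfies
\[
\sup_{\theta\in I}\ \sup_{A\in\M_\theta(r_N)}\big|P_\theta\big(\sqrt N(T_N-\theta)\le t\mid A\big)-\Phi_\theta(t)\big|\to0\qquad\text{for every }t\in\R.
\]
\item[(ii)] For $N$ large and $1\le r\le N^{5/2}$, with $\psi=\sqrt r\,N^{-3/4}$,
\[
\frac c{\sqrt N}\Big(1+\frac\psi{\sqrt{\log(2+\psi)}}\Big)\le\mathcal R_N(r)\le\frac C{\sqrt N}(1+\psi).
\]
In particular, $\mathcal R_N(r_N)=O(N^{-1/2})$ if and only if $r_N=O(N^{3/2})$.
\end{enumerate}
\end{theorem}

The proof uses Le Cam's method with two mixtures. The likelihood ratio between two viscosities is not monotone. We truncate its logarithm in the manner of Huber \cite{Hu}, so that the gradient is bounded, and then make it monotone by adding a linear function.

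\begin{prop}\label{p:mix}
There is a constant $c_0>0$ with the following property. Let $\theta\in I$, $0<\eps\le1$ and $\theta'=\theta(1+\eps)^2\in I$. Let $\alpha>0$ and $r\ge1$ satisfy $\alpha^2\eps^2N^{5/2}\le c_0r$. Then there are a mixture $\bar\nu$ of the laws $P_\theta(\cdot\mid A)$, $A\in\M_\theta(r)$, and a mixture $\bar\nu'$ of the laws $P_{\theta'}(\cdot\mid A)$, $A\in\M_{\theta'}(r)$, such that
\[
d_{TV}(\bar\nu,\bar\nu')\le C\eps\sqrt N\,e^{-c\alpha^2}+4e^{-r/4}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: $R$ is invertible and $(R^{-1})_{jj}\le C$.} The spectral density of $\rho$ on $[-\pi,\pi]$ is
\[
\varphi(s)=\frac1\pi\sum_{k\ge1}|\rho(k)|(1-\cos ks)\ge c|s|^{1/2},
\]
as one sees by keeping the terms $k\le\pi/|s|$. For $w\in\R^N$ let $\hat w(s)=\sum_iw_i\cos((i-\frac12)s)$. By \eqref{R}, $w^\top Rw=2\int\hat w^2\varphi$. By orthogonality of the cosines and the Cauchy--Schwarz inequality,
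\[
w_j^2\le\Big(\frac1\pi\int|\hat w|\Big)^2\le C\,w^\top Rw\int\frac1\varphi\le C\,w^\top Rw.
\]
Finally, $(R^{-1})_{jj}=\sup_{w\ne0}w_j^2/(w^\top Rw)$.

\emph{Step 2: truncation.} For $y\in\R^N$ let $\xi(y)_i=c_\theta^{-1}N^{1/4}(y_i-y_{i-1})$, with $y_0=0$. Let $\Sigma$ be the covariance matrix of $P_\theta$, and put
\[
Q(y)=\tfrac12y^\top\Sigma^{-1}y=\tfrac12\xi(y)^\top R^{-1}\xi(y),\qquad Q_\alpha(y)=\max_{|w|_\infty\le\alpha}\big\{w^\top\xi(y)-\tfrac12w^\top Rw\big\}.
\]
The densities of $P_\theta$ and $P_{\theta'}$ are proportional to $e^{-Q}$ and $e^{-(1+\eps)Q}$. The function $\eps Q_\alpha$ is Lipschitz in each coordinate, with constant $\lambda=2\alpha\eps N^{1/4}/c_\theta$. Moreover,
\[
D_\alpha:=Q-Q_\alpha=\tfrac12\min_{|w|_\infty\le\alpha}\big|R^{-1/2}\xi-R^{1/2}w\big|_2^2
\]
is half the squared distance from $R^{-1/2}\xi$ to a convex set. As a function of $R^{-1/2}\xi$, which is a standard Gaussian vector under $P_\theta$, it is convex and $C^1$, with $|\nabla D_\alpha|_2^2=2D_\alpha$. Taking for $w$ the truncation of $R^{-1}\xi$ at $\pm\alpha$, and using \eqref{rows} and Step 1, we get
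\begin{equation}\label{gap}
\int D_\alpha\,dP_\theta\le\sum_j\int\big(|(R^{-1}\xi)_j|-\alpha\big)_+^2\,dP_\theta\le CNe^{-c\alpha^2}.
\end{equation}

\emph{Step 3: two increasing densities.} Let $m=\lambda\Sigma\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, and define the probability measures
\[
\nu(dy)\propto e^{-Q(y-m)}dy,\qquad\nu'(dy)\propto e^{-Q(y-m)-\eps D_\alpha(y-m)}dy.
\]
After a translation by $m$, (A6) and \eqref{gap} give $d_{TV}(\nu,\nu')\le C\eps\sqrt Ne^{-c\alpha^2}$. Since $Q(y-m)=Q(y)-\lambda\sum_jy_j+Q(m)$,
\[
f:=\frac{d\nu}{dP_\theta}\propto\exp\Big(\lambda\sum_jy_j\Big),\qquad f':=\frac{d\nu'}{dP_{\theta'}}\propto\exp\Big((1+\eps)\lambda\sum_jy_j+\eps Q_\alpha(y-m)\Big).
\]
By the choice of $\lambda$, both functions are increasing in each coordinate, and their logarithms are $3\lambda$-Lipschitz in each coordinate. The coordinates have bounded variances under $P_\theta$ and $P_{\theta'}$. Hence these logarithms are $C\lambda N$-Lipschitz functions of a standard Gaussian vector. Their means are nonpositive by Jensen's inequality. By (A3), if $c_0$ is small,
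\[
\max\big(\|f\|_{L^2(P_\theta)},\|f'\|_{L^2(P_{\theta'})}\big)\le e^{C\lambda^2N^2}\le e^{r/4}.
\]

\emph{Step 4: from densities to events.} The sets $\{f>s\}$ are increasing, and
\[
\nu=\int_0^\infty P_\theta(\cdot\mid f>s)\,P_\theta(f>s)\,ds.
\]
In this mixture, the sets of probability less than $e^{-r}$ have total weight at most
\[
\int_0^\infty\min\big(e^{-r},e^{r/2}s^{-2}\big)\,ds=2e^{-r/4}.
\]
Replace each of them by $\R^N$, and call the new mixture $\bar\nu$. Then $d_{TV}(\nu,\bar\nu)\le2e^{-r/4}$. We construct $\bar\nu'$ from $f'$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $\theta$ be the left endpoint of $I$.

(i) Suppose that such estimators exist, and pass to a subsequence on which $r_N\ge\delta N^{3/2}$ with $\delta>0$. Fix $\gamma>0$, and apply Proposition \ref{p:mix} with $\eps=\gamma/\sqrt N$ and $\alpha=\sqrt{c_0\delta}/\gamma$. As $\sqrt N(\theta'-\theta)\ge2\theta\gamma$, the set $B_N=\{\sqrt N(T_N-\theta)\le t\}$ is contained in $\{\sqrt N(T_N-\theta')\le t-2\theta\gamma\}$. By assumption, $\bar\nu(B_N)\to\Phi_\theta(t)$ and $\limsup\bar\nu'(B_N)\le\Phi_\theta(t-2\theta\gamma)$. Therefore
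\[
\Phi_\theta(t)-\Phi_\theta(t-2\theta\gamma)\le C\gamma\,e^{-c\delta/\gamma^2}\qquad\text{for all }t\in\R,\ \gamma>0.
\]
Summing over $O(1/\gamma)$ consecutive intervals and letting $\gamma\to0$, we find that $\Phi_\theta$ is constant on every bounded interval. This is impossible for a distribution function.

(ii) The upper bound is \eqref{risk}. For any two mixtures as in Proposition \ref{p:mix}, the inequality $|T_N-\theta|+|T_N-\theta'|\ge2\theta\eps$ gives
\[
\mathcal R_N(r)\ge\theta\eps\big(1-d_{TV}(\bar\nu,\bar\nu')\big).
\]
If $\psi\le1$, take $\bar\nu=P_\theta$, $\bar\nu'=P_{\theta'}$ and $\eps=N^{-1/2}$. The relative entropy is $\frac N2(\eps-\log(1+\eps))\le1/4$, so $d_{TV}\le1/2$ by Pinsker's inequality.

If $\psi>1$, take $\alpha^2=C_2\log(2+\psi)$ and $\eps=\sqrt{c_0}\,\psi/(\alpha\sqrt N)$. Since $\psi\le\sqrt N$, we have $\eps\le1$ and $\theta'\in I$ when the constant $C_2$ is large. Proposition \ref{p:mix} gives $d_{TV}\le C\psi(2+\psi)^{-cC_2}+4e^{-N^{3/2}/4}\le1/2$ for $C_2$ and $N$ large. This proves the lower bound. The last assertion follows, as $\mathcal R_N(r)$ is nondecreasing in $r$.
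\end{proof}

\begin{remark}\rm
When $r/N^{3/2}\to\infty$, the two bounds in Theorem \ref{t:lower}(ii) differ by a factor of order $\sqrt{\log\psi}$, and we have not determined the exact order of the risk. Theorem \ref{t:lower} also applies to estimators that must work over a class of drifts containing $b\equiv0$. We have not proved it for a fixed nonzero drift.
\end{remark}

\section{Appendix: Tools from Gaussian analysis}

We state here the classical results used above. The standard Gaussian measure on $\R^n$ is denoted by $\gamma_n$.

\medskip\noindent
{\bf (A1) Stein--Malliavin bound} \cite{NP}. Let $D$ be the Malliavin derivative and $\mathsf L$ the Ornstein--Uhlenbeck generator. For a centered $F\in\mathbb D^{1,2}$ put $\Gamma_F=\langle DF,D(-\mathsf L)^{-1}F\rangle$. Then $\E\Gamma_F=\E F^2$ and, for $Z\sim N(0,\sigma^2)$ with $\sigma>0$,
\[
d_W(\PP_F,\PP_Z)\le\sigma^{-1}\E|\sigma^2-\Gamma_F|.
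\]
For any integrable $F$, $d_K(\PP_F,\PP_Z)\le2\sqrt{d_W(\PP_F,\PP_Z)/\sigma}$.

\medskip\noindent
{\bf (A2) Poincar\'e inequality and hypercontractivity} \cite{NP}, \cite{BGL}. If $\xi\sim N(0,R)$ and $g$ is a polynomial, then $\mathrm{Var}\,g(\xi)\le\|R\|_{op}\,\E|\nabla g(\xi)|_2^2$. If $g$ has degree at most $k$ and $p\ge2$, then $\|g(\xi)\|_p\le(p-1)^{k/2}\|g(\xi)\|_2$.

\medskip\noindent
{\bf (A3) Concentration and shifts} \cite{Bo}. If $|F(W+v)-F(W)|\le\Lambda\|v\|_\HH$ almost surely for every $v\in\HH$, then $\E e^{s(F-\E F)}\le e^{s^2\Lambda^2/2}$ for all $s\in\R$. The same holds for a $\Lambda$-Lipschitz function on $(\R^n,\gamma_n)$. By the Cameron--Martin theorem and the Cauchy--Schwarz inequality, $\PP(W+v\in A)\le e^{\|v\|_\HH^2/2}\,\PP(W\in A)^{1/2}$.

\medskip\noindent
{\bf (A4) F\"ollmer's drift} \cite{Fo}, \cite{Le}. Let $f$ be a smooth probability density with respect to $\gamma_n$, bounded above and away from zero, with bounded derivatives. Let $\mathsf B$ be a Brownian motion in $\R^n$ and $f_s(y)=\E f(y+\mathsf B_{1-s})$. The solution of
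\[
\mathsf X_t=\mathsf B_t+\int_0^t\nabla\log f_s(\mathsf X_s)\,ds,\qquad0\le t\le1,
\]
satisfies $\mathsf X_1\sim f\gamma_n$ and $\E|\mathsf X_1-\mathsf B_1|_2^2\le2\int f\log f\,d\gamma_n$.

\medskip\noindent
{\bf (A5) Breuer--Major theorem} \cite{BM}, \cite{NP}. Let $(X_i)$ be a nondegenerate centered stationary Gaussian sequence with absolutely summable covariance. Then $n^{-1/2}\sum_{i\le n}(|X_i|-\E|X_i|)$ converges in law to a centered Gaussian variable, and the variances converge. The limit variance is positive, since only Hermite polynomials of even order occur.

\medskip\noindent
{\bf (A6) Convex perturbations} \cite{BGL}. Let $\nu\propto e^{-\phi}\gamma_n$ with $\phi$ convex and $C^1$. Pinsker's inequality and the Bakry--\'Emery logarithmic Sobolev inequality for $\nu$ give
\[
d_{TV}(\gamma_n,\nu)^2\le\frac12\int\log\frac{d\gamma_n}{d\nu}\,d\gamma_n\le\frac14\int|\nabla\phi|_2^2\,d\gamma_n.
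\]

\end{document}
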